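# An Inductive Proof of the PAC-Bayesian Link Between Generalisation and Flat Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haddouche, Viallard, Şimşekli and Guedj bound the risk of a Poincaré posterior, at all sample sizes at once, by its empirical risk, its divergence from a prior and its expected squared gradient norm. Their proof imports a PAC-Bayes theorem built on exponential supermartingales, the method of mixtures, Ville's inequality and the Donsker–Varadhan formula. We give a short, self-contained proof of their theorem that needs no martingale theory. Absorbing the first observation into the prior turns the bound for $m$ observations into the bound for $m-1$. With no observations left, it says only that the Kullback–Leibler divergence is nonnegative. Changing one scalar inequality then improves both constants and removes the upper limit on the free parameter.

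## 1. Introduction

A generalisation bound controls the population risk of a trained predictor through its performance on the training data. Since Hochreiter and Schmidhuber (1997), flatness of the loss around the predictor has been a candidate explanation for when these two quantities are close.

Haddouche et al. (2025) give this idea a PAC-Bayesian form. Their main theorem measures flatness by the squared gradient of the loss, averaged over the posterior. It allows unbounded losses and is *time-uniform*: a single event of high probability serves every sample size.

The probabilistic part of their proof is a citation of Chugg et al. (2023, Corollary 17). That result constructs a supermartingale for each predictor and shows that averaging over the prior preserves the supermartingale property. It then applies a variational formula and Ville's maximal inequality. To our knowledge, this is the simplest existing route to the theorem. A union bound over sample sizes is more elementary, but it adds a term of order $\log(m)/m$ (Rodríguez-Gálvez et al., 2024) and so proves less.

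Our contributions are the following.

- We prove the theorem, with its constants and its uniformity in the sample size and the posterior, by one induction in which the prior is allowed to vary. Beyond the hypotheses, the tools are the Fubini–Tonelli theorem and the inequality $e^x\ge 1+x$ (Section 3).
- We show that the same argument gives strictly smaller constants, for every positive value of the parameter $\lambda$ (Section 4).

## 2. Preliminaries

**Framework.** Let $\mathcal H\subseteq\mathbb R^d$ be the predictor set and $\mathcal M(\mathcal H)$ the set of probability measures on it. The loss $\ell:\mathcal H\times\mathcal Z\to\mathbb R_+$ is jointly measurable. The observations $\mathcal S=(z_i)_{i\ge1}$ are independent with common law $\mathcal D$. We write $\mathcal S_m=(z_1,\dots,z_m)$, so that $\mathcal S_0$ is the empty sample. For $Q\in\mathcal M(\mathcal H)$ and $m\ge1$, set

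$$
R_{\mathcal D}(Q)=\mathbb E_{z\sim\mathcal D}\mathbb E_{h\sim Q}[\ell(h,z)],\qquad
\hat R_{\mathcal S_m}(Q)=\frac1m\sum_{i=1}^m\mathbb E_{h\sim Q}[\ell(h,z_i)].
$$

When the loss is differentiable in $h$, the flatness term is

$$
G(Q)=\mathbb E_{z\sim\mathcal D}\mathbb E_{h\sim Q}\big[\|\nabla_h\ell(h,z)\|^2\big].
$$

**Background on Poincaré inequalities.** Let $\mathrm H^1(Q)$ consist of the differentiable functions $f$ for which $f$ and $\|\nabla f\|$ lie in $\mathrm L^2(Q)$.

**Definition 1 (Poincaré inequality).** We call $Q$ *Poincaré with constant $c_P(Q)$* when every $f\in\mathrm H^1(Q)$ satisfies

$$
\operatorname{Var}_{h\sim Q}(f(h))\le c_P(Q)\,\mathbb E_{h\sim Q}\big[\|\nabla f(h)\|^2\big].
$$

**Background on unnormalised priors.** Let $\mu$ be a finite nonzero measure on $\mathcal H$, with mass $|\mu|=\mu(\mathcal H)$. Define $\mathrm{KL}(Q,\mu)=\mathbb E_Q[\log(dQ/d\mu)]$ if $Q\ll\mu$, and $+\infty$ otherwise. For a prior $P\in\mathcal M(\mathcal H)$, this notation merges the complexity and confidence terms:

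$$
\mathrm{KL}(Q,\delta P)=\mathrm{KL}(Q,P)+\log(1/\delta).
$$

Nonnegativity of the usual divergence becomes

$$
\min_{Q\in\mathcal M(\mathcal H)}\mathrm{KL}(Q,\mu)=-\log|\mu|. \tag{1}
$$

To check (1), rescale so that $|\mu|=1$. If $q=dQ/d\mu$, then $\log q\ge1-1/q$ holds $Q$-almost surely, and $\mathbb E_Q[1/q]\le1$. Thus $\log q$ has an integrable negative part and a nonnegative mean. The mean is zero for $Q=\mu$.

## 3. Absorbing one observation into the prior proves the flat-minima bound

### 3.1 The time-uniform bound

We recall the assumption and the main theorem of Haddouche et al. (2025, Section 3.1).

**Assumption 2 (Quadratic self-boundedness).** For $C>0$, a posterior $Q$ is $\mathtt{QSB}(\ell,C)$ when

$$
\mathbb E_{z\sim\mathcal D}\Big[\big(\mathbb E_{h\sim Q}[\ell(h,z)]\big)^2\Big]\le C\,R_{\mathcal D}(Q)<\infty .
$$

Finiteness is implicit in the original, whose proof subtracts a multiple of the risk from both sides. The theorem is false without it (Appendix A).

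**Theorem 3 (Haddouche et al., 2025).** *Fix $C>0$, $\lambda\in(0,2/C)$, $\delta\in(0,1]$ and a data-free prior $P\in\mathcal M(\mathcal H)$. With probability at least $1-\delta$ over $\mathcal S$, the following holds for every $m\ge1$ and every Poincaré posterior $Q$ that is $\mathtt{QSB}(\ell,C)$ and satisfies $\ell(\cdot,z)\in\mathrm H^1(Q)$ for all $z$:*

$$
R_{\mathcal D}(Q)\le\frac1{1-\frac{\lambda C}2}\left(\hat R_{\mathcal S_m}(Q)+\frac{\mathrm{KL}(Q,P)+\log(1/\delta)}{\lambda m}\right)+\frac{\lambda}{2-\lambda C}\,c_P(Q)\,G(Q).
$$

**On the role of the prior.** With $P$ and $\delta$ held fixed, the statement offers no evident induction step. We therefore treat all measures $\mu$ together, and show that the bound built on $\mu$ fails with probability at most $|\mu|$. One observation changes $\mu$, but it does not increase the mass on average.

**Proof of Theorem 3.** Set

$$
r(h)=\mathbb E_{z\sim\mathcal D}\big[1-e^{-\lambda\ell(h,z)}\big]\in[0,1],\qquad g(h,z)=\lambda\ell(h,z)-r(h)\ge-1 .
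$$

*Absorbing an observation.* Given a finite nonzero measure $\mu$, define $d\mu^z=e^{-g(\cdot,z)}d\mu$. The density lies in $(0,e]$, so $\mu^z$ is finite and has the same null sets as $\mu$. Taking logarithms of densities gives, in $(-\infty,+\infty]$,

$$
\mathrm{KL}(Q,\mu^z)=\mathrm{KL}(Q,\mu)+\mathbb E_{h\sim Q}[g(h,z)]. \tag{2}
$$

Tonelli's theorem and $1-r\le e^{-r}$ give

$$
\mathbb E_{z\sim\mathcal D}|\mu^z|=\int e^{r}(1-r)\,d\mu\le|\mu|. \tag{3}
$$

For $m\ge0$, say that $\mu$ *fails on* $(z_1,\dots,z_m)$ if some $Q\in\mathcal M(\mathcal H)$ satisfies

$$
\mathrm{KL}(Q,\mu)+\sum_{i=1}^m\mathbb E_{h\sim Q}[g(h,z_i)]<0 .
$$

From (1) and (2) respectively, we obtain two facts.

- **(a)** $\mu$ fails on the empty sample if and only if $|\mu|>1$.
- **(b)** For $m\ge1$, $\mu$ fails on $(z_1,\dots,z_m)$ if and only if $\mu^{z_1}$ fails on $(z_2,\dots,z_m)$.

In particular, failure is a measurable event, since it means that the mass after $m$ updates exceeds $1$.

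*The induction.* Let $p_n(\mu)$ be the probability that $\mu$ fails on $\mathcal S_m$ for some $0\le m<n$. We claim that $p_n(\mu)\le|\mu|$ for all $\mu$. This holds for $n=0$, as $p_0=0$. Suppose it holds for $n$. If $|\mu|>1$, then trivially $p_{n+1}(\mu)\le|\mu|$. Otherwise (a) rules out $m=0$. The sequence $(z_2,z_3,\dots)$ is independent of $z_1$ and has the law of $\mathcal S$, so (b) and (3) yield

$$
p_{n+1}(\mu)=\mathbb E_{z\sim\mathcal D}\big[p_n(\mu^z)\big]\le\mathbb E_{z\sim\mathcal D}|\mu^z|\le|\mu| .
$$

This proves the claim. Take $\mu=\delta P$ and let $n\to\infty$. With probability at least $1-\delta$, the measure $\delta P$ never fails, which means that for all $m\ge1$ and all $Q$,

$$
\mathbb E_{h\sim Q}[r(h)]\le\lambda\hat R_{\mathcal S_m}(Q)+\frac{\mathrm{KL}(Q,P)+\log(1/\delta)}m. \tag{4}
$$

*Using the hypotheses.* Let $Q$ be as in the statement. We may assume $c_P(Q)G(Q)<\infty$, as the bound is otherwise trivial. For each $z$, split $\mathbb E_{h\sim Q}[\ell(h,z)^2]$ into a squared mean and a variance. Assumption 2 and Definition 1 then give

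$$
\mathbb E_{z\sim\mathcal D}\mathbb E_{h\sim Q}[\ell(h,z)^2]\le C R_{\mathcal D}(Q)+c_P(Q)G(Q)<\infty. \tag{5}
$$

For $x\ge0$ we have $1-e^{-x}\ge\int_0^x(1-t)\,dt=x-x^2/2$. Taking $x=\lambda\ell(h,z)$, averaging and using (5), we get

$$
\mathbb E_{h\sim Q}[r(h)]\ge\lambda\Big(1-\frac{\lambda C}2\Big)R_{\mathcal D}(Q)-\frac{\lambda^2}2\,c_P(Q)G(Q).
$$

Insert this in (4) and divide by $\lambda(1-\lambda C/2)>0$. ∎

### 3.2 Relation to earlier proofs

**Comparison with Haddouche et al. (2025) and Chugg et al. (2023).** Inequality (5) is taken from Haddouche et al. It simply adds the two hypotheses, and we leave it unchanged. The simplification is in the probabilistic part, where their route needs four separate results:

1. an exponential supermartingale for each predictor, obtained from a one-sided Bernstein inequality;
2. a lemma on mixtures of supermartingales, which exchanges a conditional expectation with integration over the prior;
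3. Ville's (1939) inequality, usually proved by optional stopping;
4. the Donsker–Varadhan formula.

Haddouche and Guedj (2023) follow the same plan with a different supermartingale. The proof above invokes none of these results. It has no filtration, conditional expectation or stopping time, and its one probabilistic estimate, (3), involves a single observation.

There is also less to check about moments. Chugg et al. state their corollary for losses with a finite second moment at every predictor, which Theorem 3 does not assume. Since $r$ is bounded, (4) needs no moment condition at all.

**Origin of the ingredients.** The two routes share an underlying mechanism. If the induction is unrolled, the successive masses form a mixture supermartingale, and (1) and (2) are the facts from which the Donsker–Varadhan formula is usually derived. Inequality (4) also follows from the general theorem of Chugg et al., and we do not claim it as new.

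Fixed-sample bounds based on $\mathbb E_z[e^{-\lambda\ell(h,z)}]$ appear in Zhang (2006) and Catoni (2007). Van Erven (2014) presents them together with the passage through $1-\mathbb E_z[e^{-\lambda\ell(h,z)}]$ to the second moment. Induction on the first step is the textbook proof of Lundberg's ruin inequality (Kaas et al., 2008, Chapter 4), and is familiar from gambling theory (Dubins and Savage, 1965). Wu et al. (2024) also update PAC-Bayes priors recursively, but they do so across blocks of data, with a union bound.

What we add is the use of (b) to run this induction on the PAC-Bayes statement itself, with the prior as the state. Uniformity in the posterior and in the sample size then come from the same step. To our knowledge, the theorem has not been proved in this way before.

## 4. Sharper constants for every $\lambda$

The condition $\lambda<2/C$ entered only in the last step, where we bounded the exponential by its tangent at zero loss. Taking the tangent at loss $C$ does better. With $u=\lambda C$, put

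$$
A=\int_0^1e^{-tu}\,dt=\frac{1-e^{-u}}u,\qquad B=\int_0^1t\,e^{-tu}\,dt=\frac{1-(1+u)e^{-u}}{u^2}.
$$

**Corollary 4.** *Fix $C>0$, any $\lambda>0$, $\delta\in(0,1]$ and a data-free prior $P$. With probability at least $1-\delta$, for every $m\ge1$ and every $Q$ as in Theorem 3,*

$$
R_{\mathcal D}(Q)\le\frac1A\left(\hat R_{\mathcal S_m}(Q)+\frac{\mathrm{KL}(Q,P)+\log(1/\delta)}{\lambda m}\right)+\frac{\lambda B}A\,c_P(Q)\,G(Q).
$$

Appendix B contains the proof. Since $A>1-\lambda C/2$ and $B<1/2$, both coefficients are strictly smaller than those of Theorem 3 throughout its range. At $\lambda=1/C$, the leading factor drops from $2$ to $e/(e-1)\approx1.58$. The coefficient of $c_P(Q)G(Q)$ drops from $1/C$ to about $0.42/C$.

**Comparison with Catoni (2007).** For $C=1$, the factor $1/A$ is the one in the linear relaxation of Catoni's Theorem 1.2.6 on classification. Corollary 4 retains this factor for unbounded losses, at the price of the flatness term.

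## 5. Conclusion

The flat-minima bound of Haddouche et al. reduces, one observation at a time, to the nonnegativity of the Kullback–Leibler divergence. The Poincaré and self-boundedness hypotheses enter only afterwards, to bound $\mathbb E_Q[r]$ from below. Any other lower bound on this quantity can be inserted in (4) without a further probabilistic argument, as Corollary 4 illustrates.

## Appendix A. Why the risk must be finite

Suppose Assumption 2 were allowed to hold in the form $\infty\le\infty$. Take $\mathcal H=\mathbb R$, $\mathcal Z=\mathbb R_+$ and $\ell(h,z)=z$, and let $\mathcal D$ have infinite mean. Let $Q=P$ be the point mass at $0$. All variances under $Q$ vanish, so $Q$ is Poincaré, and $\ell(\cdot,z)\in\mathrm H^1(Q)$ for every $z$.

Here $G(Q)=\mathrm{KL}(Q,P)=0$, so the right-hand side of Theorem 3 is finite for every sample, whereas $R_{\mathcal D}(Q)=\infty$. The theorem therefore cannot hold under that reading.

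## Appendix B. Proof of Corollary 4

The proofs of (4) and (5) do not use $\lambda<2/C$. We may again assume $c_P(Q)G(Q)<\infty$. For $x\ge0$, apply $e^y\ge1+y$ with $y=-t\lambda(x-C)$ to obtain

$$
\begin{aligned}
1-e^{-\lambda x}&=\lambda x\int_0^1e^{-t\lambda x}\,dt\\
&\ge\lambda x\int_0^1e^{-t\lambda C}\big(1-t\lambda(x-C)\big)\,dt
=\lambda Ax-\lambda^2B\,(x^2-Cx).
\end{aligned}
$$

Set $x=\ell(h,z)$ and average over $h\sim Q$ and $z\sim\mathcal D$. By (5), the average of $x^2-Cx$ is at most $c_P(Q)G(Q)$. As $B>0$, it follows that

$$
\mathbb E_{h\sim Q}[r(h)]\ge\lambda A\,R_{\mathcal D}(Q)-\lambda^2B\,c_P(Q)G(Q).
$$

Insert this in (4) and divide by $\lambda A>0$. ∎
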